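# Exact semidefinite counterparts of robust linear semi-infinite programs with nonsmooth uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear semi-infinite programs indexed by an interval, with data that are polynomial in the index and affine in an uncertain parameter ranging over a compact convex set $Z$. We call $Z$ admissible if every such program has a semidefinite representable robust feasible set. We characterize admissibility among the planar convex semialgebraic bodies whose boundary arcs are analytic up to their endpoints: each curved arc must have nowhere vanishing curvature, and its analytic continuation past either endpoint must initially stay in $Z$. In every dimension at least two, we show that a convex body cut out by finitely many ellipsoids and half-spaces is admissible if and only if it is an ellipsoid or a polytope, and that the $\ell_p$ ball is admissible if and only if $p\in\{1,2,\infty\}$. Planar ball–box uncertainty already fails for quartic data.

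**Keywords** Robust optimization · Semi-infinite linear programming · Robust moment cone · Spectrahedral shadows · Sums of squares

**Mathematics Subject Classification** 90C34 · 90C22 · 14P10

## 1 Introduction

Robust optimization is useful largely because robust counterparts can often be rewritten exactly as finite conic programs [3]. This paper asks for which uncertainty sets this remains possible when the nominal problem is semi-infinite.

Let $T=[0,1]$, and let $Z\subset\mathbb R^q$ be compact and convex. Given polynomial maps $u^0,\dots,u^q:T\to\mathbb R^{n+1}$, put

$$\mathcal U_t=\Big\{u^0(t)+\sum_{j=1}^q z_ju^j(t):z\in Z\Big\}.$$

The *robust counterpart* of the linear semi-infinite program with uncertain data $(a_t,b_t)\in\mathcal U_t$ is

$$(RSP)\qquad \inf\{\langle c,x\rangle:\ \langle a_t,x\rangle\ge b_t\ \ \forall (a_t,b_t)\in\mathcal U_t,\ \forall t\in T\}.$$

We denote its feasible set by $F$. Extending work of Beck and Ben-Tal [2], Goberna, Jeyakumar, Li and López [12] compared $(RSP)$ with the optimistic counterpart of the uncertain dual, which can be written as

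$$(ODP)\qquad \sup\{\gamma:(c,\gamma)\in M\},\qquad M=\bigcup_{(u_t)\in\prod_t\mathcal U_t}\operatorname{co\,cone}\{u_t,\ t\in T;\ (0_n,-1)\}.$$

They showed that, under the Slater condition, the *robust moment cone* $M$ is closed and convex and the two values agree. They proposed solving $(RSP)$ through $(ODP)$. To do so by one semidefinite program, one needs an exact finite description of $M$.

Such a description is available when only one of the parameters $t,z$ ranges over a continuum. For finitely many indices, any semidefinite representable $Z$ will do [3]. Without uncertainty, univariate sums of squares suffice [20]. When both parameters are present, dualizing in $z$ produces multipliers that are functions of $t$. Polynomial multipliers give convergent approximations under strict feasibility [1,7], but no exact formulation. Related hierarchies appear in [13], and exact relaxations for finitely many uncertain constraints in [16].

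The general theory does not decide the question either. Helton and Nie [15] and Scheiderer [21,23] proved representability for smooth positively curved bodies and for convex hulls of curves. Every planar convex semialgebraic $Z$ is therefore itself representable, but $M$ is then generated by a surface. The counterexamples in [9,22] concern cones such as those of nonnegative polynomials and copositive matrices. They show that $M$ can fail to be representable when $Z$ is the convex hull of a moment curve of high degree. They do not address the standard uncertainty sets.

We make three contributions.

Firstly, we classify the planar uncertainty sets with piecewise regular boundary for which $F$ is always representable (Theorem 1). The criterion involves the analytic continuation of the boundary arcs. Positive curvature together with any finite order of smoothness is not sufficient (Example 2).

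Secondly, we show that every proper truncation of an ellipsoid that retains an open piece of its boundary destroys representability (Theorem 2). This settles, in all dimensions, the question for intersections of nondegenerate ellipsoids and half-spaces [4], including the ball–box sets of [5]. We also settle it for $\ell_p$ balls [6].

Thirdly, under the planar criterion, we obtain sum of squares certificates of uniformly bounded size for valid robust inequalities. Under the Slater condition, they turn $(ODP)$ into a semidefinite program.

We borrow several ideas. Rescaling at a generic point is due to Scheiderer [22], as is the use of real closed fields to obtain uniform degree bounds [21]. Squares with fractional exponents were used as an obstruction by Bodirsky, Kummer and Thom [9]. Proposition 1(iii) exploits the failure of positivity certificates on unions of intervals studied by Kuhlmann and Marshall [18]. The cohomological step in Proposition 2 follows the theory of rational singularities [19].

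Section 2 states the classification, and Section 3 proves the obstructions. Sections 4 and 5 prove sufficiency. Section 6 records what remains open.

## 2 Admissible uncertainty sets

A set is *semidefinite representable* (SDR) if it is a linear image of the solution set of a linear matrix inequality. A *convex body* is a compact convex set with nonempty interior. Ellipsoids are understood to be convex bodies. We write $R[t]_d$ for the polynomials of degree at most $d$ over $R$. Besides standard semialgebraic geometry [8], we use three facts.

**(F1)** SDR sets are stable under affine images and preimages, finite intersections, closure, and passage to dual cones; see [22].

**(F2)** Let $L$ be a finite-dimensional space of semialgebraic functions on a semialgebraic set. If its nonnegative elements form an SDR cone, they are all sums of squares from one finite-dimensional space $W$ of semialgebraic functions. This is [22, Theorem 3.3] combined with semialgebraic choice. Conversely, for any finite-dimensional $W$, the elements of $L$ that are sums of squares from $W$ form an SDR cone.

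**(F3)** Over a real closed field $R$, a symmetric matrix polynomial of degree at most $2d$ that is positive semidefinite on $R$ is a sum of terms $gg^{\top}$ with $\deg g\le d$. See [10,14] for $\mathbb R$; the general case follows by Tarski transfer.

Put

$$C=\Big\{x\in\mathbb R^{q+1}:x_0+\sum_jx_jz_j\ge0\ \ \forall z\in Z\Big\}.$$

Let $P_d(Z)$ be the cone of functions $f(t,z)=x_0(t)+\sum_jx_j(t)z_j$, with $x_j\in\mathbb R[t]_d$, that are nonnegative on $T\times Z$. We call $Z$ *admissible* if the conditions of the next lemma hold.

**Lemma 1** *The following statements are equivalent:*

(i) *$F$ is SDR for all $n$ and all polynomial data;*

(ii) *$M$ is SDR for all $n$ and all polynomial data satisfying the Slater condition;*

(iii) *$P_d(Z)$ is SDR for every $d$.*

*Admissible sets are semialgebraic, and their affine images are admissible. Ellipsoids and polytopes are admissible.*

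*Proof* The set $F$ is an affine preimage of some $P_d(Z)$. The dual cone of $M$ is a linear preimage of $P_d(Z)\times\mathbb R_-$. Under the Slater condition, $M$ is closed and convex [12, Section 3]. Thus (iii) implies (i) and (ii).

Conversely, take the coefficients of $f$ as decision variables and $f(t,z)\ge0$ as constraints. Then $f=1$ is a Slater point, $F=P_d(Z)$, and the dual cone of $M$ is $P_d(Z)\times\mathbb R_-$.

If $P_0(Z)=C$ is SDR, then $Z$ is semialgebraic. For affine $\pi$, the cone $P_d(\pi Z)$ is a linear preimage of $P_d(Z)$. For an ellipsoid or a polytope, $C$ is defined by a linear matrix inequality. Substitute $t=s^2/(1+s^2)$, clear denominators and apply (F3). □

Let $Z\subset\mathbb R^2$ be a convex semialgebraic body. Two half-branches of $\partial Z$ start at each boundary point. We call a half-branch a *curved germ* if it is not a segment. In suitable affine coordinates $(z,w)$ centred at the point, we have $Z\subset\{w\ge0\}$ and the germ is

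$$w=h(z)=z^p+o(z^p),\qquad 0\le z<\delta, \tag{1}$$

where the *order* $p>1$ is rational. Order $2$ means finite nonzero curvature at the point.

The germ is *regular* if $h$ extends analytically across $0$. A regular germ *continues inside* $Z$ if $(z,h(z))\in Z$ for all small $z<0$. All curved germs are regular if, for instance, $Z$ is defined by finitely many polynomial inequalities whose gradients do not vanish where they are active.

**Theorem 1** *Let $Z\subset\mathbb R^2$ be a convex semialgebraic body whose curved germs are regular. Then $Z$ is admissible if and only if every curved germ has order $2$ and continues inside $Z$.*

*Example 1* The ball–box set $Z=\{z\in\mathbb R^2:\|z\|_2\le1,\ \|z\|_\infty\le0.9\}$ is not admissible, since its circular arcs leave it at the corners. By Proposition 1(ii) below, even $P_4(Z)$, a robust feasible set in 15 variables, is not SDR.

*Example 2* Let $k\ge3$ be odd, let $\varepsilon>0$ be small, and put

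$$Z_\pm=\{z\in\mathbb R^2:\|z\|_2\le2,\ z_1^2+z_2^2\pm\varepsilon|z_1|^k\le1\}.$$

Both boundaries are $C^{k-1}$ and positively curved. At $(0,1)$ and $(0,-1)$, the arcs of $Z_-$ continue inside the set, whereas those of $Z_+$ leave it. Hence $Z_-$ is admissible and $Z_+$ is not.

## 3 Obstructions: curvature and continuation

We first show that a representation survives rescaling.

**Lemma 2** *Suppose that $P_{2d}(Z)$ is SDR. Let $\zeta:(0,\delta)\to Z$ be semialgebraic, and let $f_\varepsilon\in P_{2d}(Z)$, for small $\varepsilon>0$, be a semialgebraic family that is nonnegative on all of $\mathbb R\times Z$. Suppose that*

$$\varepsilon^{-\omega}f_\varepsilon(t,\zeta(\varepsilon\eta))\longrightarrow\Phi(t,\eta)\qquad(\varepsilon\to0)$$

*pointwise on a set $\Omega\subset\mathbb R\times(0,\infty)$. Then, on $\Omega$, the function $\Phi$ is a sum of squares from $\mathbb R[t,\eta^{1/N}]$ for some $N$.*

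*Proof* Compose the space given by (F2) with $(t,s)\mapsto(t,\zeta(s))$. For a generic $t_0\in(0,1)$ and a smaller $\delta$, the resulting functions are analytic near $\{t_0\}\times(0,\delta)$. Regard them as germs along this segment. Gaussian elimination gives a basis $e_j$ whose initial terms $(t-t_0)^{k_j}w_j(s)$ are linearly independent.

Let $f\in P_{2d}(Z)$ be nonnegative on $\mathbb R\times Z$. Then $f((t-t_0)/\rho,z)\in P_{2d}(Z)$ for every $\rho>0$. Hence $f(t,\zeta(s))$ has a positive semidefinite Gram matrix with respect to the functions

$$\rho^{-k_j}e_j(t_0+\rho t,s).$$

As $\rho\to0$, these converge pointwise to $t^{k_j}w_j(s)$. Evaluating at finitely many points where the limits are independent shows that the Gram matrices stay bounded. Passing to a subsequence, we see that $f(t,\zeta(s))$ is a sum of squares from the fixed space spanned by the $t^{k_j}w_j(s)$.

The functions being squared are bounded as $s\to0$, so their Puiseux expansions have no negative powers of $s$. For $f_\varepsilon$, choose these functions $g_i$ semialgebraically in $\varepsilon$ and substitute $s=\varepsilon\eta$. We obtain Puiseux expansions

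$$g_i=\sum_\lambda\varepsilon^\lambda g_{i\lambda}(t,\eta),\qquad g_{i\lambda}\in\mathbb R[t,\eta^{1/N}].$$

We may assume $\Phi\not\equiv0$. Take the least $\lambda$ for which some $g_{i\lambda}$ is not identically zero on $\Omega$. Squares cannot cancel, so $2\lambda=\omega$ and $\Phi=\sum_ig_{i\lambda}^2$ on $\Omega$. □

We also need a coefficient estimate. Fix a finite set of exponents $\beta\ge0$. Suppose that $g(\eta)=\sum g_\beta\eta^\beta$ satisfies $g^2\le a_0+a_1\eta^p$ for all $\eta>0$. Equivalence of norms, applied to $g(\rho\eta)$ on $[0,1]$, gives $g_\beta^2\rho^{2\beta}\le\mathrm{const}\cdot(a_0+a_1\rho^p)$ for all $\rho>0$. Therefore

$$g_\beta=0\quad(\beta>p/2),\qquad g_\beta^2\le\mathrm{const}\cdot a_0^{1-2\beta/p}a_1^{2\beta/p}\quad(0<\beta<p/2). \tag{2}$$

**Proposition 1** *Let (1) be a curved germ of a planar convex semialgebraic body $Z$.*

(i) *If $p\ne2$, then $Z$ is not admissible.*

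(ii) *If $p=2$ and the germ starts at a corner, then $P_4(Z)$ is not SDR.*

(iii) *If $p=2$ and the germ is regular but does not continue inside $Z$, then $Z$ is not admissible.*

*Proof* By convexity and compactness, there is $c_0>0$ such that $w\ge c_0\max(z,0)^p$ on $Z$. In (i) and (ii) we use $\zeta(s)=(s,h(s))$ and $\Omega=\mathbb R\times(0,\infty)$.

(i) Choose positive integers $r,j$ with $r/(r+j)=\max(1/p,1-1/p)$. Let $Q$ be a polynomial of degree $r$ with $r$ distinct real roots, and let $D=Q^2(1+t^2)^j$. Put $(a_0,a_1)=(D,1)$ if $p>2$, and $(a_0,a_1)=(1,D)$ if $p<2$. In both cases

$$a_0^{1-1/p}a_1^{1/p}=D^{r/(r+j)}\ge\mathrm{const}\cdot Q^2$$

with a positive constant. By the arithmetic–geometric mean inequality, for small $\lambda>0$ the functions

$$f_\varepsilon=\varepsilon^pa_0-\lambda\varepsilon^{p-1}Q^2z+a_1w$$

are nonnegative on $\mathbb R\times Z$. If $Z$ were admissible, Lemma 2 would give

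$$a_0-\lambda Q^2\eta+a_1\eta^p=\sum_i\Big(\sum_\beta g_{i\beta}(t)\eta^\beta\Big)^2.$$

A polynomial $g$ with $g^2\le\mathrm{const}\cdot D^\theta$ and $0<\theta<r/(r+j)$ has $r$ roots and degree less than $r$, so it is zero. By (2), the exponents that occur lie in $[0,\frac12]\cup\{\frac p2\}$ if $p>2$, and in $\{0\}\cup[\frac12,\frac p2]$ if $p<2$. Comparing coefficients of $\eta$ gives $-\lambda Q^2=\sum_ig_{i,1/2}^2$, which is impossible.

(ii) At a corner we may choose the coordinates so that also $Z\subset\{z\ge0\}$. Put

$$f_\varepsilon=\varepsilon^2(1-t^2)^2+2\varepsilon(1-t^2)z+t^2w/c_0.$$

For $|t|\le1$ each term is nonnegative on $Z$. For $|t|\ge1$ we have $f_\varepsilon\ge(\varepsilon(1-t^2)+z)^2$. If $P_4(Z)$ were SDR, then

$$\Phi=(1-t^2)^2+2(1-t^2)\eta+t^2\eta^2/c_0$$

would be a sum of squares in $\mathbb R[t,\eta^{1/N}]$.

Apply (2) with $a_0=2(1-t^2)^2$ and $a_1=1+t^2/c_0$. For $0<\beta<1$, each coefficient $g_{i\beta}$ vanishes at $\pm1$ and has degree less than $2$, so it is zero. Thus $\Phi$ is a sum of squares in $\mathbb R[t,\eta]$. This contradicts $\Phi(0,-1)=-1$.

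(iii) Let $H(u)=\max\{uz-w:(z,w)\in Z\}$, and let $H_+$ be the local Legendre transform of the analytic function $h$. Then $H=H_+$ for small $u\ge0$.

Suppose that $H\ge H_+$ on some small interval $[-u_0,u_0]$. For small $|z|$, the concave function $uz-H(u)$ is at most $h(z)$ on this interval, zero at $0$, and negative at $\pm u_0$. Hence

$$\min\{w:(z,w)\in Z\}=\sup_u(uz-H(u))\le h(z).$$

Since $Z$ is a convex body, the germ would then continue inside $Z$. By semialgebraicity, we therefore have $H(u)\le H_+(u)-|u|^k$ for small $u<0$ and some integer $k$.

Choose an even integer $e>k+1$. Adding a large multiple of $u^e$ to the Taylor polynomial of $H_+$ of degree $e-1$, we obtain a polynomial $\Pi$ with

$$\Pi(u)=H_+(u)+O(u^e),\qquad \Pi(u)\ge H(u)+\max(-u,0)^k\quad\text{for all }u\in\mathbb R.$$

Here we used that $H$ has linear growth. Put $\eta(t)=t-1/t$, $\psi(t)=(3t-1)(3t-2)$, and

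$$f_\varepsilon=t^e\big[w-\varepsilon\eta(t)z+\Pi(\varepsilon\eta(t))+\varepsilon^{k+1}\psi(t)\big].$$

This is polynomial in $t$. On $Z$, the bracket is at least $\varepsilon^k\max(-\eta,0)^k+\varepsilon^{k+1}\psi$. The function $\psi$ is negative only on $(\frac13,\frac23)$, where $\eta\le-\frac56$. Thus $f_\varepsilon\ge0$ on $\mathbb R\times Z$ for small $\varepsilon$.

Suppose that $Z$ is admissible. Apply Lemma 2, taking for $\zeta(u)$ the point of the germ with slope $u$, and for $\Omega$ the graph of $\eta$ over $(-1,0)\cup(1,\infty)$. With $\omega=k+1$, the limit is $t^e\psi$. On these two intervals we get

$$\psi=\sum_i\Big(\sum_{j=0}^{N-1}r_{ij}(t)\eta(t)^{j/N}\Big)^2,\qquad r_{ij}\in\mathbb R[t,1/t].$$

As $t\to0^-$ or $t\to\infty$, the terms of an inner sum have distinct orders modulo $\mathbb Z$ and cannot cancel. Boundedness at $0$ shows that every $r_{ij}$ is a polynomial, vanishing at $0$ if $j\ge1$. Growth $O(t)$ at infinity shows that $r_{ij}$ is constant if $j\ge1$. Hence $\psi=\sum_ir_{i0}^2$ as polynomials, although $\psi(\frac12)<0$. □

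This proves necessity in Theorem 1. Planar projections carry the obstructions to all dimensions. An *ovaloid* is a convex semialgebraic body whose boundary is an analytic hypersurface of positive Gauss curvature.

**Theorem 2** *Let $O\subset\mathbb R^q$, $q\ge2$, be an ovaloid. If a convex body $Z\subsetneq O$ contains a nonempty relatively open subset of $\partial O$, then $Z$ is not admissible.*

*Proof* We may assume that $Z$ is semialgebraic. The support functions of $Z$ and $O$ agree near some direction $v_0$. They differ at some direction $v_1$, which we can take independent of $v_0$. Let $\pi=(\langle v_0,\cdot\rangle,\langle v_1,\cdot\rangle)$.

The support function of $O$ is analytic away from zero, with Hessian of rank $q-1$. Restricting it to the span of $v_0,v_1$ shows that $\pi O$ is a planar ovaloid. The set $\pi Z\cap\partial(\pi O)$ is a proper closed semialgebraic subset of $\partial(\pi O)$ containing an arc. At an endpoint of a maximal such arc, $\pi Z$ has a regular germ of order $2$ that does not continue inside it. Apply Proposition 1(iii) and Lemma 1. □

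**Corollary 1** *Let $q\ge2$.*

(i) *A convex body in $\mathbb R^q$ that is an intersection of finitely many ellipsoids and closed half-spaces is admissible if and only if it is an ellipsoid or a polytope.*

(ii) *For $1\le p\le\infty$, the $\ell_p$ ball in $\mathbb R^q$ is admissible if and only if $p\in\{1,2,\infty\}$.*

*Proof* Sufficiency is in Lemma 1.

For (i), suppose that the body is admissible. If it contains an open piece of the boundary of one of the ellipsoids, it equals that ellipsoid by Theorem 2. Otherwise its boundary is covered by finitely many hyperplanes, so it is a polytope.

For (ii), project onto two coordinates. For irrational $p$ the image is not semialgebraic. For rational $p>1$ it has a germ of order $p$ at $(0,-1)$, and Proposition 1(i) applies. □

## 4 Contact ideals: construction and generation

Assume from now on that $Z$ is planar and that all its curved germs are regular, have order $2$ and continue inside $Z$. We place the origin in $\operatorname{int}Z$.

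Where a constraint $f(t,z)\ge0$ is almost active, the functions in a sum of squares certificate must almost vanish. We encode this in an ideal. The main task is to generate that ideal by polynomials of half the degree of $f$ in $t$.

Let $\overline X$ be the nonsingular projective model of the Zariski closure of a curved boundary arc. Let $\Gamma$ be a connected component, not a point, of the preimage of $\partial Z$ in $\overline X(\mathbb R)$. Finitely many such $\Gamma$ cover all but finitely many extreme points of $Z$.

By hypothesis, $\Gamma$ has a compact semialgebraic neighbourhood $\Gamma'$ that is immersed with nonzero curvature, with $\Gamma'\setminus\Gamma$ mapped into $\operatorname{int}Z$. Choose an affine open $X=\operatorname{Spec}A\subset\overline X$ containing $\Gamma'$, on which $z_1,z_2$ are regular and $z_1dz_2-z_2dz_1$ has no zero. Let $\partial$ be the dual derivation and put

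$$\nu=(1,z_1,z_2),\qquad \ell=\nu\times\partial\nu=(1,\ell_1,\ell_2),\qquad \Delta=\det(\nu,\partial\nu,\partial^2\nu).$$

Then $\ell\times\partial\ell=\Delta\nu$, and $\Delta>0$ on $\Gamma$. Shrinking $X$, we make $\Delta$ a unit. By biduality, the immersion $\ell$ is birational onto the dual curve $Y=\{P=0\}$ in the plane $\{x_0=1\}$. Here $P$ is irreducible and $Y$ is not a line. The continuation hypothesis gives

$$s\in\Gamma',\ x\in C,\ x_0=1,\ \langle x,\nu(s)\rangle=0\quad\Longrightarrow\quad s\in\Gamma,\ x=\ell(s). \tag{3}$$

We use a Bézoutian kernel, the intersection point of two tangent lines. Since $X\times X$ is affine, it carries an antisymmetric rational function $\lambda$ whose only pole is a simple one along the diagonal, with prescribed residue. We choose the residue so that

$$\Xi(s,s')=\lambda(s,s')\,\ell(s)\times\ell(s')$$

satisfies $\Xi(s,s)=\nu(s)$. Then $G_x=\langle x,\Xi\rangle\in A\otimes A$ is symmetric and linear in $x$, and

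$$G_x(s,s)=\langle x,\nu(s)\rangle,\qquad G_{\ell(s)}(s,\cdot)=0. \tag{4}$$

Suppose that $o\in\Gamma$ and $\ell(o)$ is singular on $Y$. Choose affine coordinates $(u,v)$ centred at $\ell(o)$ in which the corresponding branch is $v=\chi(u)$. Let $j$ be the order of $P_v(u,\chi(u))$, and let $\chi^*$ be the Taylor polynomial of $\chi$ of degree $j+1$. Our *test functions* are the two coordinates of the plane, $P$, and, for each such $o$,

$$u,\qquad v-\chi^*(u),\qquad (v-\chi^*(u))/u^{j+1}.$$

Write $\hat x=x/x_0$. Let $\mathcal D$ be the set of $x\in\mathbb R[t]_{2d}^3$ that take values in $\operatorname{int}C$ on $\mathbb P^1(\mathbb R)$ and for which no test function vanishes identically on $\hat x$. It is semialgebraic and dense in the cone of curves of degree at most $2d$ with values in $C$.

Fix a real closed field $R\supset\mathbb R$ and a point $x$ of the extension $\mathcal D_R$. Let $B$ be the valuation ring of elements of $R$ bounded by real numbers.

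Marking at least three points of $\mathbb P^1(R)$ determines a stable model $\mathcal T$ over $B$ [17]. It is flat, projective and finitely presented, and its fibres are trees of projective lines with rational nodes. From now on $\eta$ denotes the generic point of a component of a fibre. Its local ring $O_\eta$ is a Gauss valuation ring, so each of its elements is a constant times a unit.

Call a closed point $y$ *real* if its residue field is $\mathbb R$. Its local ring is a localization of $B[\tau]$ or $B[\tau,\rho/\tau]$, and

$$O_y=(O_y\otimes_BR)\cap\bigcap_\eta O_\eta, \tag{5}$$

where $\eta$ runs over the components of the closed fibre through $y$.

Let $\psi$ run over $x_0$ and the test functions evaluated at $\hat x$. Mark $0,1,\infty$, and, for every zero or pole $\beta$ of $\psi$ or of a nonzero $\psi^2-1$, mark $\operatorname{Re}\beta$ and $\operatorname{Re}\beta+|\operatorname{Im}\beta|$. Then no nonreal $\beta$ specializes to a real point. Consequently, at each real $y$, every $\psi$ is a *monomial*, meaning a unit times $b\tau^n$ with $b\in R$, and $\psi$ or $1/\psi$ lies in $O_y$. Being bounded, $\hat x$ is regular at real points.

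Write $x_0=\varphi\overline\varphi$ with all roots of $\varphi$ in the upper half-plane. The real and imaginary parts of $\varphi$ generate a line bundle $\mathcal L$ on $\mathcal T$. Indeed, $\varphi$ is a monomial over $O_y[i]$ at real points, and at a nonreal point one of $\varphi,\overline\varphi$ is a constant times a unit. We have $H^0(\mathcal L)\subset R[t]_d$ and $x_j\in H^0(\mathcal L^2)$. Moreover, $x_0$ generates $\mathcal L^2$ at real points.

A *branch* at a real point $y$ is a point $o\in\Gamma$ with $\ell(o)=\hat x(y)$. Since $\Delta(o)\ne0$, Hensel's lemma gives a unique solution $(\sigma,m)$ over the henselization $O_y^h$, specializing to $(o,0)$, of

$$\hat x=(1-m)\ell(\sigma)+m(1,0,0). \tag{6}$$

Note that $m=\langle\hat x,\nu(\sigma)\rangle$ is the slack at $\sigma$.

**Lemma 3** *The element $m$ is a positive unit times $\mu^2$, where $\mu\in O_y$ is invertible in $O_y\otimes_BR$. Modulo $\mu^2$, the point $\sigma$ is defined over $O_y/\mu^2$.*

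*Proof* If $\ell(o)$ is nonsingular on $Y$, then $m$ is a unit times $P(\hat x)$. Otherwise $m$ is a unit times $v-\chi(u)$, and there are two cases. If $u^{j+1}$ divides $v-\chi^*(u)$, Taylor expansion in $v$ shows that $P(\hat x)$ is a unit times $u^jm$. If instead $v-\chi^*(u)$ divides $u^{j+1}$, then $m$ is a unit times $v-\chi^*(u)$.

Thus $m$ is always a unit times $b\tau^n$. It is positive at every $t\in\mathbb P^1(R)$ specializing to $y$, because $\sigma(t)\in\Gamma'$ and $\hat x(t)\in\operatorname{int}C$. Hence $n$ is even, and $n=0$ unless $y$ is a node. Take $\mu=|b|^{1/2}\tau^{n/2}$.

After removing finitely many points other than $o$, the map $\ell$ is unramified and injective on complex points, hence a monomorphism. Modulo $\mu^2$ we have $\ell(\sigma)=\hat x$. The two pullbacks of $\sigma$ to the tensor square of $O_y^h/\mu^2$ over $O_y/\mu^2$ therefore agree. Faithfully flat descent gives the last assertion. □

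Define the *contact ideal*

$$I_y=\{g\in A\otimes O_y:\ g(\sigma)\equiv0\bmod\mu\ \text{ for every branch at }y\}.$$

It is a finite intersection of comaximal finitely generated ideals.

**Lemma 4** *Let $y$ be real. Let $y'$ be a point specializing to $y$, with an ordering of its residue field $k(y')$ centred at $y$.*

(i) *The zeros of $I_y$ over $y'$ are the $k(y')$-points $s$ of $\Gamma$ with $\ell(s)=\hat x(y')$.*

(ii) *If $\eta$ specializes to $y$, then $I_\eta:=I_yO_\eta$ does not depend on $y$.*

(iii) *We have $G_{\hat x}\in I_y\otimes_{O_y}I_y$. For every $k(y')$-point $\alpha$ of $\Gamma$, its image in the tensor square of the fibre of $I_y$ at $(y',\alpha)$ is positive definite.*

*Proof* (i) A zero lies in $\Gamma'$ and satisfies $\ell(s)=\hat x(y')$, so it lies in $\Gamma$ by (3). Conversely, such an $s$ specializes to a branch at $y$, and $(s,0)$ solves (6). Use uniqueness in Hensel's lemma.

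(ii) We have $k(\eta)=\kappa(\tau)$ with $\kappa$ real closed. A zero $s$ as in (i) is a morphism $\mathbb P^1_\kappa\to\overline X$ sending an interval into $\Gamma$. By (3), it sends no point into $\Gamma'\setminus\Gamma$. By semialgebraic connectedness, it sends all of $\mathbb P^1(\kappa)$ into $\Gamma$. Thus the set of zeros is independent of the ordering and of $y$. Each zero determines $(\sigma,m)$ over $O_\eta^h$.

(iii) By (4) and (6), $G_{\hat x}(\sigma,\cdot)\equiv0\bmod\mu^2$ for each branch. Take a sufficiently large finite-dimensional $V\subset A$. Lift the evaluations at the branches to linear forms on $V\otimes O_y$, and complete them to a system of coordinates. In these coordinates, the row of $G_{\hat x}$ belonging to a branch is divisible by its $\mu^2$. An entry belonging to two branches is therefore divisible by $\mu\mu'$. This proves the membership.

If $\alpha$ is not a zero, the fibre has dimension one. The value is $\langle\hat x(y'),\nu(\alpha)\rangle$, which is positive by (3) and (i). If $\alpha$ is a zero, the fibre is generated by $\mu$ and a local equation $g$ of $\sigma$ with $\partial g=1$ at the point. By (4) and (6), the image is $\frac12\Delta(\alpha)\,g\otimes g$ plus a positive multiple of $\mu\otimes\mu$. □

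Let $\mathcal I$ be the ideal sheaf on $\mathcal T\times X$ of the schematic closure of the subschemes $V(I_\eta)$, where $\eta$ runs over the components of the closed fibre. For any point $y$, each ring $O_yO_\eta$ is the local ring of a generic point of a fibre that specializes to $y$. By Lemma 4(ii), the stalk $\mathcal I_y$ therefore consists of the elements of $A\otimes O_y$ that lie in $I_\eta$ for the components through $y$ of its own fibre. For real $y$, Lemma 3 and (5) give $\mathcal I_y=I_y$.

The next lemma handles the nonreal points, all of which are smooth.

**Lemma 5** *Let $B'$ be a valuation ring, $O$ a local ring of $B'[\tau]$ at a point of the closed fibre, and $O_\eta$ the Gauss valuation ring. Let $N_\eta\subset A\otimes O_\eta$ be a submodule containing $b(A\otimes O_\eta)$ for some $0\ne b\in B'$. Put $N=N_\eta\cap(A\otimes O)$. Then*

$$N\otimes_ON=(N_\eta\otimes_{O_\eta}N_\eta)\cap(A\otimes A\otimes O).$$

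*Proof* Put $O^*=O\otimes_{B'}\operatorname{Frac}B'$ and $K=\operatorname{Frac}O$. Then $O=O^*\cap O_\eta$, and $N$ is the kernel of the map of flat $O$-modules

$$(A\otimes O^*)\oplus N_\eta\longrightarrow A\otimes K.$$

A polynomial ring in one variable over a valuation ring has weak dimension at most two [11]. Hence $N$ and $N\otimes N$ are flat. Tensor the exact sequence $0\to O\to O^*\oplus O_\eta\to K$ with $N\otimes N$. □

It follows that $G_x$ lies locally in $\mathcal I\mathcal L\otimes_{O_{\mathcal T}}\mathcal I\mathcal L$ at every point of $\mathcal T$. This will control the degrees of $\mathcal I\mathcal L$ on the components of the fibres, except in the following degenerate situation.

**Lemma 6** *Let $E$ be a component, with generic point $\eta$, of the fibre over a prime $\mathfrak p\subset B$ with residue field $\kappa$. Suppose that $\alpha\in X(\kappa[i])$ is not a zero of $I_\eta$ and that $\langle\hat x(\eta),\nu(\alpha)\rangle=0$. Then, at each nonreal point $y$ of $E$, the fibre of $V(\mathcal I)$ over $\alpha$ has length at most $\frac12\operatorname{ord}_y(x_0|_E)$.*

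*Proof* Extend scalars from $B$ to $B'=B_{\mathfrak p}[i]$. Choose an affine coordinate $\tau$ on $E$ vanishing at $y$, and scale $x$ so that $x_0$ is a unit at $\eta$.

We may assume that $I_\eta$ has a zero. Then $\hat x(\eta)$ lies on both $Y$ and a line, so it is constant. Each zero $s$ is therefore constant, and $s\ne\alpha$.

For a zero $s$, take $\mu\in B'$ and let $\mathfrak p'$ be the radical of $\mu B'$. Reducing $\sigma$ modulo $\mathfrak p'$ gives a rational map $\sigma'$ from the $\tau$-line to $\overline X$. The corresponding part of $V(\mathcal I)$ is supported on the closure of the graph of $\sigma'$. It misses $(y,\alpha)$ if $\sigma'$ is constant.

At most one zero has nonconstant $\sigma'$. Indeed, modulo the larger of the primes attached to two zeros, their points $\sigma$ are distinct and have the same image under the birational map $\ell$, so both are constant. We may thus assume that, near $(y,\alpha)$, the scheme $W=V(\mathcal I)$ comes from a single zero with nonconstant $\sigma'$.

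Refine the model above $y$, by marking points over $B'/\mathfrak p'$ and lifting them to $B'$, until $\sigma'$ extends to a morphism. Then contract every component lying beyond one on which $\sigma'$ is nonconstant. Let $E_1,\dots,E_r$ be the remaining new components on which it is nonconstant. They correspond to disjoint closed discs $D_l$ in the residue disc of $y$, with radii outside $\mathfrak p'$.

At all points above $y$ other than the smooth points of the $E_l$, the map $\sigma'$ is regular with value $s$. Let $W'$ be the schematic closure of $V(I_\eta)$ in the new model. Its points above $(y,\alpha)$ are therefore finite in number and lie over smooth points of the $E_l$.

Let $O_l$ be the Gauss ring of $E_l$, and write $x=b_lx^{(l)}$ with $x^{(l)}$ primitive over $O_l$. The ring $O'=O_lO_\eta$ is obtained from either factor by inverting the radius of $D_l$. Hence $b_l$ is a unit of $O'$, and $\mathfrak p'O'\subset O_l$. Since $\sigma'$ is nonconstant on $E_l$, the values of $\sigma$ modulo $\mu^2O'$ lie in $O_l/\mu^2O'$. The ideal of $W'$ at the generic point of $E_l$ is

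$$N_l=\{g\in A\otimes O_l:g(\sigma)\in\mu O'\}.$$

Express $G_{x^{(l)}}$ in a basis of the form $1,\ a_j-a_j(\sigma)$. All entries lie in $O_l$, and the first row lies in $\mu^2O'$. Thus $G_{x^{(l)}}\in N_l\otimes N_l$.

By Lemma 5 and (4), the reduction of the polynomial $\langle x^{(l)},\nu(\alpha)\rangle$ lies in the square of the ideal of the fibre of $W'$ at every smooth point of $E_l$. This reduction is nonzero, because on $E_l$ the curve $x$ parametrizes $Y$. Its degree is at most the number of zeros in $D_l$ of a generic linear combination of $x_0,x_1,x_2$. Such a combination has $\operatorname{ord}_y(x_0|_E)$ zeros in the whole residue disc. Consequently, the fibre of $W'$ above $(y,\alpha)$ has total length $n_0\le\frac12\operatorname{ord}_y(x_0|_E)$.

Finally, henselize $A\otimes B'$ at $\alpha$. By Zariski's main theorem, the part of $W'$ through these points is finite over the base. By Nakayama's lemma, its coordinate ring has $n_0$ module generators. The Cayley–Hamilton theorem gives a monic polynomial in $\tau$ of degree $n_0$ vanishing on it. This polynomial also vanishes on the schematic image $W$ near $(y,\alpha)$, which proves the bound. □

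**Proposition 2** *There are finitely many $\gamma_i\in H^0(\mathcal I\mathcal L)\subset R[t]_d\otimes A$ that generate $I_y\mathcal L_y$ at every real point $y$.*

*Proof* Fix a real $y$ and a maximal ideal $\mathfrak q$ of $A\otimes B$. It corresponds to a prime $\mathfrak p$ of $B$ and a closed point $\alpha$ of $X_\kappa$. We work over $(A\otimes B)_{\mathfrak q}$.

Choose a subsheaf $\mathcal J\subset\mathcal I$ of finite type that agrees with $\mathcal I$ at $y$ and at the generic points of the fibres, with $G_x$ locally in the image of $\mathcal J\mathcal L\otimes\mathcal J\mathcal L$. Adding finitely many local sections, we also arrange that $V(\mathcal J)$ and $V(\mathcal I)$ have the same fibre over $\alpha$ on each component where that fibre is finite.

Put $\mathcal F=\mathcal J\mathcal L$. For a component $E$ of the fibre over $\mathfrak q$, let $\mathcal V$ be $\mathcal F|_E$ modulo torsion. We claim that $\mathcal V$ has no line bundle summand of negative degree. There are three cases.

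1. If $\langle\hat x(\eta),\nu(\alpha)\rangle\ne0$, then $\mathcal V$ has rank one and $G_x$ gives a nonzero section of $\mathcal V^2$.

2. If $\alpha$ is a zero of $I_\eta$, then $G_x$ gives a section of $\mathcal V\otimes\mathcal V$ that is generically positive definite by Lemma 4(iii). It induces a nonzero section of the square of every line bundle summand.

3. Otherwise $\mathcal V$ has rank one and Lemma 6 applies. Moreover, $\alpha$ is not a zero over any $\kappa$-rational point of $E$: if it were, we would have $\alpha\in\Gamma$, and (3) would put us in case 2. Since $x_0|_E$ is a nonzero section of $\mathcal L^2|_E$, summing the bounds of Lemma 6 gives $\deg\mathcal V\ge0$.

Thus each $\mathcal F|_E$ is globally generated, and its twist by minus one point has vanishing $H^1$. Build the tree one component at a time, starting from any given component. At each step, the kernel of restriction to the previous components is a quotient of such a twist. Hence $H^1(\mathcal F/\mathfrak q\mathcal F)=0$, and every section on the starting component extends to the tree. So $\mathcal F/\mathfrak q\mathcal F$ is globally generated.

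The fibres have dimension one, so $H^1$ is right exact and $H^1(\mathcal F)$ is finitely generated. Nakayama's lemma gives $H^1(\mathcal F)=0$. As $\mathfrak q\mathcal F$ is a quotient of a direct sum of copies of $\mathcal F$, also $H^1(\mathfrak q\mathcal F)=0$. Therefore sections lift from the fibre, and $\mathcal F$ is globally generated by Nakayama's lemma and properness. Since $\mathfrak q$ was arbitrary, $H^0(\mathcal I\mathcal L)$ generates $I_y\mathcal L_y$.

To obtain one finite family, first choose sections that generate at the generic points of the closed fibre. There the ideal of each branch has explicit generators $\mu$ and $a_j-a_j(\sigma)$, where the $a_j$ generate $A$. These remain generators at all but finitely many real points, so the chosen sections generate at all but finitely many real points. Add generators for the exceptions. □

## 5 Robust semi-infinite positivity certificates

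**Proposition 3** *For every real closed $R\supset\mathbb R$, every $x\in\mathcal D_R$ and every $o\in\Gamma$, there is $\theta\in A$ with $\theta(o)>0$ such that*

$$\langle x,\nu\rangle=s_0+\theta s_1, \tag{7}$$

*where $s_0,s_1$ are sums of squares from $R[t]_d\otimes A$.*

*Proof* Take the $\gamma_i$ from Proposition 2, and let $\mathfrak n\subset A$ be the ideal of $o$. Fix an ordering of $R(t)$. It is centred at a real point $y$, and in this ordering every element of $O_y$ is bounded by a real number.

Lift a basis of the fibre of $I_y\mathcal L_y$ at $(y,o)$ to elements $e_k$. By Nakayama's lemma, they generate $I_y\mathcal L_y/\mathfrak nI_y\mathcal L_y$ over $O_y$. Thus the $e_k$ and the products $a\gamma_i$, $a\in\mathfrak n$, span $I_y\mathcal L_y$ over $O_y$.

Expressing $G_x$ and the $\gamma_i$ in this spanning family uses only a finite set $\mathcal N\subset\mathfrak n$. All coefficients are bounded. By Lemma 4(iii), the block of $G_x$ belonging to the $e_k$ has positive definite residue. A Schur complement now gives real numbers $\Lambda,\delta>0$ such that

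$$G_x+\Lambda\sum_{a\in\mathcal N}\sum_i(a\gamma_i)\otimes(a\gamma_i)-\delta\sum_i\gamma_i\otimes\gamma_i\succeq0 \tag{8}$$

in the chosen ordering.

Condition (8) is open in the space of orderings. It persists when $\mathcal N$ and $\Lambda$ grow and $\delta$ decreases. By compactness of that space, one choice works for all orderings. The left side of (8) is then a matrix polynomial of degree at most $2d$ that is positive semidefinite on $R$.

Apply (F3) and restrict to the diagonal of $X\times X$. By (4), we obtain (7) with $s_1=\sum_i\gamma_i^2$ and $\theta=\delta-\Lambda\sum_{a\in\mathcal N}a^2$. □

*Proof of Theorem 1* Only sufficiency remains. Fix $o\in\Gamma$. For a finite-dimensional $V\subset A$ and $\theta\in A$ with $\theta(o)>0$, the curves satisfying (7) with squares from $\mathbb R[t]_d\otimes V$ form a semialgebraic set. By Proposition 3, these sets cover $\mathcal D$ over every real closed field. By compactness of the constructible topology on the real spectrum, finitely many of them cover $\mathcal D$.

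The corresponding functions $\theta$ are positive on a neighbourhood of $o$, and we absorb their square roots into the squares. Cover each arc $\Gamma$ by finitely many such neighbourhoods, and partition it accordingly. At the finitely many remaining extreme points, use univariate sums of squares. We obtain one finite-dimensional space $W$ of functions on the extreme points of $Z$ such that $\langle x,\nu\rangle$ is a sum of squares from $\mathbb R[t]_d\otimes W$ for every $x\in\mathcal D$.

By (F2), the curves having such a representation form an SDR cone. This cone contains $\mathcal D$ and consists of curves with values in $C$. By (F1), its closure, the cone of all curves of degree at most $2d$ with values in $C$, is SDR. Finally, $P_d(Z)$ is the preimage of that cone under the linear map

$$x(t)\longmapsto(1+s^2)^d\,x\big(s^2/(1+s^2)\big).\qquad\square$$

**Corollary 2** *Let $Z$ be a planar convex semialgebraic body whose curved germs are regular, have order $2$ and continue inside $Z$. If the data are polynomial and satisfy the Slater condition, then $M$ is SDR. Consequently $(ODP)$ is a semidefinite program, and $\inf(RSP)=\max(ODP)$ whenever $\inf(RSP)$ is finite.*

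*Proof* Combine Theorem 1, Lemma 1 and [12, Corollary 1]. □

## 6 Conclusion

Under the Slater condition, robust duality holds for every compact convex $Z$ in our model. Exact semidefinite solvability depends on the boundary of $Z$. For planar sets with regular curved germs, it is decided by curvature and analytic continuation. In every dimension at least two, ellipsoids and polytopes are the only admissible convex bodies among finite intersections of ellipsoids and half-spaces, and among $\ell_p$ balls.

These results concern exact representations and do not assert computational hardness. The sufficiency proof gives no explicit bound on the size of the representation. In the plane, the cases left undecided have a nonregular germ of order $2$, such as $z^2-z^{5/2}$, at a point where the boundary is differentiable. A full classification in higher dimensions also remains open.
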